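# Coupling Memory versus Encoder Memory for Spatially Coupled Turbo Codes over the Binary Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how closely spatially coupled parallel concatenated codes can approach the capacity of the binary erasure channel when the coupling memory $m$ is fixed and the component encoders have $2^\nu$ states. We consider binary encoders with random time-varying taps and randomly placed parity bits, and optimize the density of the parity bits along the trellis. For these encoders and every rate, the smallest gap to capacity is $\left(\frac{m+2}{2m+2}\right)^{\nu+o(\nu)}$ for $m\ge1$ and $\Theta(\nu^{-2})$ for $m=0$. One unit of coupling memory thus turns a polynomial decay into an exponential one. For arbitrary identical systematic binary linear encoders and any $m$, the gap is at least $5^{-\nu}$ for large $\nu$. All thresholds are density evolution thresholds for infinite trellis and chain length.

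## I. Introduction

Spatial coupling originated with low-density parity-check convolutional codes [1]. Its main benefit is threshold saturation [2]: as the coupling memory $m$ grows, the belief propagation (BP) threshold of the chain rises to the optimal decoding threshold of the underlying ensemble.

Moloudi, Lentmaier and Graell i Amat [3], [4] studied this effect for codes with convolutional components. Using the method of Yedla *et al.* [5], they showed that spatially coupled parallel concatenated codes (SC-PCCs), and related ensembles, are decoded on the binary erasure channel (BEC) up to a potential threshold, provided that $m$ is large enough. This threshold depends on the encoder. In their rate-$1/3$ example it is $0.6554$, while capacity allows $2/3$. Qiu *et al.* [6] closed the gap by repeating the information bits $q$ times, which reaches a fraction $1-R/(R+q)$ of capacity at rate $R$. Their proof also needs a large $m$, and the survey [7] counts unbounded coupling memory among the idealizations of the present theory. For small $m$, the thresholds in [4], [6] are computed numerically. Mixtures of component codes of unequal strength have been studied for product-like codes, without coupling in [8] and with coupling in [9].

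In this paper, we keep the graph of [3], add no repetition, and fix $m$. We use *random-tap* encoders with $2^\nu$ states whose parity density varies along the trellis. For this family we prove that the optimal gap to capacity is $\Theta(\nu^{-2})$ for $m=0$ and $z_m^{\nu+o(\nu)}$ for $m\ge1$, where
$$z_m=\frac{m+2}{2m+2}.$$
In particular, $m=1$ gives $(3/4)^{\nu+o(\nu)}$. We also show that no pair of identical systematic binary linear encoders does better than $5^{-\nu}$ for large $\nu$, whatever $m$ is. Unlimited coupling memory and a free choice of such encoders can therefore improve the exponent only by a factor less than six. To our knowledge, no exact trade-off between the two memories was known for any family of turbo-like codes.

Several ideas come from earlier work. The encoder is a systematic version of the finite-memory encoder of Lun *et al.* [10], who also used a birth–death chain. We choose a stationary decoding front first and derive the transfer function from it, as in the inverse method for lattice equations [11] and in [12]. Lemma 4(b) is analogous to the weight-pulling bound of [9], the uniform mixture for $m=0$ follows [8], and Theorem 2 adapts Viterbi's window argument [13]. The main new step is to realize a prescribed transfer function by a *positive* mixture of encoders with exponentially small loss.

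## II. Code Ensembles

We use the SC-PCC ensemble of [3] with identical upper and lower encoders. Each time slot $t=1,\dots,L$ carries $N$ information bits. For each of the two encoders, these bits are randomly divided into $m+1$ equal parts, which go to the trellises at slots $t,\dots,t+m$. Every trellis reads its input in random order. Information bits outside the chain are zero. For $m=0$ this is an ordinary turbo code.

**Definition 1.** An *encoder of memory $\nu$* is a systematic encoder with state $\boldsymbol\sigma_i\in\mathbb F_2^\nu$, where $\boldsymbol\sigma_0=\mathbf 0$. Section $i$ reads one bit $u_i$ and emits any number of parity bits. These bits and $\boldsymbol\sigma_i$ are linear functions of $(\boldsymbol\sigma_{i-1},u_i)$. The functions may be time-varying and random, and they are known to the decoder.

We assume that the number of parity bits per section converges in mean to $\bar\lambda$ as $N\to\infty$. For $L\to\infty$ the rate is $R=1/(1+2\bar\lambda)$. We fix $R\in(0,1)$ throughout.

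**Definition 2.** A *profile* is a probability distribution with finitely many values $\lambda_k>0$, probabilities $\mu_k$, and mean $\bar\lambda$. The *random-tap encoder* with this profile divides its trellis into consecutive segments of relative lengths $\mu_k$. Section $i$ sets $\boldsymbol\sigma_i=\boldsymbol\sigma_{i-1}+u_i\mathbf b_i$. In segment $k$, it then emits a number of parity bits that is geometric on $\{0,1,\dots\}$ with mean $\lambda_k$. Each parity bit equals $\langle\mathbf c,\boldsymbol\sigma_i\rangle$ for a new vector $\mathbf c$. The taps $\mathbf b_i,\mathbf c$ are uniform on $\mathbb F_2^\nu\setminus\{\mathbf 0\}$, and all choices are independent.

Below, $c$ and $C$ denote positive constants that do not depend on $\nu$.

## III. Density Evolution and Transfer Functions

### A. Spatially Coupled Parallel Concatenated Codes

Let $H_N(p)$ be the conditional entropy of the input of one trellis when information bits are erased with probability $p$ and parity bits with probability $\varepsilon$. Then $H_N'(p)/N$ is the average extrinsic erasure probability of the information bits [14], and it is nondecreasing in $p$. We consider encoders for which it has a limit, the transfer function $f_{\rm s}(p,\varepsilon)$.

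With $f(x)=f_{\rm s}(\varepsilon x,\varepsilon)$, the density evolution (DE) of [3] is
$$x_t^{(i+1)}=\frac1{m+1}\sum_{k=0}^m y_{t+k}^{(i)},\qquad y_t^{(i)}=f\Big(\frac1{m+1}\sum_{j=0}^m x_{t-j}^{(i)}\Big).\tag{1}$$
The first equation holds for $1\le t\le L$, with $x_t^{(0)}=1$. For other $t$ we have $x_t^{(i)}=0$. Put
$$(Wy)_t=\sum_{|j|\le m}w_jy_{t+j},\qquad w_j=\frac{m+1-|j|}{(m+1)^2}.$$
We also apply $W$ to functions of a real variable $t$. Note that $\sum_{j\ge0}w_j=z_m$. From (1),
$$y_t^{(i+1)}\le f\big((Wy^{(i)})_t\big),\quad\text{with equality for }m<t\le L.\tag{2}$$

**Definition 3.** A value $\varepsilon\in(0,1)$ is *decodable* if $x^{(i)}\to0$ for every $L$. The BP threshold $\varepsilon_m$ is the supremum of the decodable values, or zero if there are none. The *gap* is $1-R-\varepsilon_m$. We write $G(\nu,m)$ for the infimum of the gap over all random-tap encoders of memory $\nu$.

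### B. Random-Tap Encoders

Let $\left[{n\atop d}\right]=\prod_{j=1}^d\frac{1-2^{-(n-d+j)}}{1-2^{-j}}$, and let $Z_n(r)=\sum_{d=0}^n\left[{n\atop d}\right]r^d$ be the Rogers–Szegő polynomial with base $1/2$. Define
$$T(r)=\frac{rZ_{\nu-1}(r)}{Z_\nu(r)},\qquad E(r)=1-\frac{T(r)}r,\qquad K(r)=1-T'(r).$$

**Lemma 1.** *For $\varepsilon<1$, the random-tap encoder has transfer function*
$$f_{\rm s}(p,\varepsilon)=\sum_k\mu_kK\Big(\frac p{\lambda_k(1-\varepsilon)}\Big).$$

*Proof:* Consider a segment of density $\lambda$. In their order of production, the code bits are information bits independently with probability $1/(1+\lambda)$. Given the observations so far, the possible states form a coset of a subspace, of dimension $d$ say. An erased information bit raises $d$ with probability $(1-2^{d-\nu})/(1-2^{-\nu})$. A received parity bit lowers $d$ with probability $(1-2^{-d})/(1-2^{-\nu})$. Other bits leave $d$ unchanged.

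By detailed balance, the stationary law of $d$ is $\left[{\nu\atop d}\right]r^d/Z_\nu(r)$, where $r=p/(\lambda(1-\varepsilon))$. The number of upward steps per section is therefore $pZ_{\nu-1}(r)/Z_\nu(r)$.

The conditional entropy is the number of erased information bits minus the number of downward steps. The numbers of upward and downward steps differ by at most $\nu$, so the entropy per section tends to $pE(r)$. We sum over the segments. Since $H_N$ is convex, the derivatives converge too, and $(rE)'=K$. The case $p=0$ follows by monotonicity from $K(0)=0$. ∎

In any section, $\nu$ received parity bits reveal the state with positive probability. Extrinsic messages thus depend on distant sections with exponentially small probability, and DE applies as it does for time-invariant encoders.

Given $\varepsilon$, let $\Lambda$ be the random variable that equals $\lambda_k(1-\varepsilon)/\varepsilon$ with probability $\mu_k$. Then
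$$f(x)=\mathbb E\,K(x/\Lambda),\qquad 1-R-\varepsilon=2R\varepsilon\big(\mathbb E\Lambda-\tfrac12\big).\tag{3}$$
The first formula extends $f$ to all $x\ge0$. Conversely, every positive $\Lambda$ with finitely many values arises from some profile and some $\varepsilon\in(0,1)$.

**Lemma 2.** *The following properties hold.*

*(a) $K$ is nondecreasing from $0$ to $1$, and $\int_r^\infty(1-K)=1-T(r)$. The function $r^\nu(1-T(r))$ is nondecreasing.*

*(b) There are $c_j\ge0$ and $\theta_j\in[\frac\pi{\nu+1},\pi)$ such that*
$$\tau(v):=e^{-v/2}T(e^v)=\sum_{j=1}^\nu\frac{c_j}{2\cosh(v/2)-2\cos\theta_j}.$$

*(c) $E$ is analytic for $|r|<1$, and $|E(r)|\le C\nu2^{-\nu}$ for $|r|\le1/2$. Moreover, $K(r)\le C\nu2^{-\nu}r$ for $0\le r\le1/4$.*

*(d) For $0\le s\le\nu\ln2$ we have $0\le\nu E(e^{-s/\nu})\le16(1+s)^2e^{-s}$. For fixed $s>0$, $\nu E(e^{-s/\nu})\to s/(e^s-1)$.*

*Proof:* The two Pascal rules for Gaussian binomial coefficients give
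$$1-T(r)=\frac{Z_{\nu-1}(r/2)}{Z_\nu(r)},\qquad E(r)=\frac{r^\nu Z_{\nu-1}(1/(2r))}{Z_\nu(r)}.\tag{4}$$
The coefficients of $Z_n$ lie in $[1,c_*]$, where $c_*=\prod_{j\ge1}(1-2^{-j})^{-1}<4$. They tend to $c_*$ as $d,n-d\to\infty$. By Euler's identity [15], $Z_n(r)\to\prod_{j\ge0}(1-2^{-j}r)^{-1}$ locally uniformly for $|r|<1$.

(a) $K$ is nondecreasing because it is a transfer function. The other claims follow from $T'(0)=1$, $T(\infty)=1$ and (4).

(b) Let $J$ be the symmetric tridiagonal $\nu\times\nu$ matrix with zero diagonal and off-diagonal entries $\sqrt{1-2^{-n}}$, $1\le n<\nu$. The recurrence $Z_{n+1}=(1+r)Z_n-(1-2^{-n})rZ_{n-1}$ [15] shows that $e^{-nv/2}Z_n(e^v)$ is the $n$th leading principal minor of $2\cosh(v/2)-J$. Hence $\tau$ is the last diagonal entry of the inverse of this matrix. The spectral radius of $J$ is at most that of a path with unit weights, which is $2\cos\frac\pi{\nu+1}$. Diagonalizing $J$ gives the claim.

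(c) The determinant formula places the zeros of $Z_\nu$ on the unit circle. With Euler's identity, this gives $|Z_\nu|\ge c$ for $|r|\le1/2$. On that disc the numerator of $E$ in (4) is at most $4\nu2^{-\nu}$ in modulus. The bound on $K=(rE)'$ follows from $E(0)=0$ and Cauchy's estimate.

(d) Let $r=e^{-s/\nu}$. Then $Z_\nu(r)\ge\nu(1-e^{-s})/s\ge\nu/(1+s)$. Also, $Z_{\nu-1}(1/(2r))$ is at most $12$ for $r\ge3/4$, and at most $4\nu\le16s$ for $1/2\le r<3/4$. This proves the bound. For fixed $s$ we have $Z_\nu(r)/\nu\to c_*(1-e^{-s})/s$ and $Z_{\nu-1}(1/(2r))\to c_*$. ∎

## IV. Single System Design

In this section we find a law of $\Lambda$ for which $f$ exceeds a prescribed function by at most an exponentially small amount. On a logarithmic scale, (3) is a convolution with the kernel
$$\kappa(v)=e^{3v/2}K'(e^v)=\tau(v)/4-\tau''(v).$$
We first invert this convolution, and then show that the solution is almost positive. Write $\hat\kappa(\xi)=\int\kappa(v)e^{-i\xi v}dv$, and put
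$$P(\xi)=\hat\kappa(\xi)=(\xi^2+\tfrac14)\hat\tau(\xi),\qquad Q(\zeta)=\Big(\frac{\pi\zeta}{\sinh\pi\zeta}\Big)^2.$$

**Lemma 3.** *Fix $\beta'\in(0,1)$. For large $\nu$, the inverse Fourier transform $\rho$ of $1/(P(\xi)\cosh^8(\xi/\nu))$ satisfies*
$$|\rho(v)|\le C\nu e^{-\beta'\nu|v|}+C\nu^42^{-\nu}e^{-|v|}.\tag{5}$$
*Moreover, $\rho(s/\nu)/\nu$ converges pointwise to the function $\rho_\infty(s)$ whose transform is $1/(Q\cosh^8)$.*

*Proof: Low frequencies.* Since $\tau$ is even,
$$D(v):=e^{-|v|/2}-\tau(v)=e^{-|v|/2}E(e^{-|v|}),$$
and $P=1-(\xi^2+\frac14)\hat D$. Write $P=P_0+P_1$, where $P_1$ is the contribution of $|v|>\ln2$ to the second term. The function $P_0$ is entire. By Lemma 2(d), dominated convergence and a standard integral [16],
$$P_0(\nu\zeta)\to1-\zeta^2\int\frac{|s|e^{-i\zeta s}}{e^{|s|}-1}\,ds=Q(\zeta),\tag{6}$$
locally uniformly for $|\operatorname{Im}\zeta|<1$. With $E(r)=\sum_{k\ge1}e_kr^k$,
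$$P_1(\xi)=-(\xi^2+\tfrac14)\sum_\pm\sum_{k\ge1}\frac{e_k2^{-(k+1/2\pm i\xi)}}{k+1/2\pm i\xi}.$$
This continues $P_1$ meromorphically. Lemma 2(c) and Parseval's identity give $\sum|e_k|^24^{-k}\le C\nu^24^{-\nu}$. By Cauchy–Schwarz,
$$|P_1(\xi)|\le C\nu(1+|\xi|^2)\,2^{|\operatorname{Im}\xi|-\nu}\tag{7}$$
whenever $\xi$ has distance at least $1/2$ from all points $\pm i(k+\frac12)$, $k\ge1$.

*High frequencies.* Lemma 2(b) and another standard integral [16] give
$$\hat\tau(\xi)=\sum_j\frac{2\pi c_j}{\sin\theta_j}\cdot\frac{\sinh(2\xi(\pi-\theta_j))}{\sinh2\pi\xi}.$$
For $\operatorname{Re}\xi>0$, the last quotient equals $\xi\int e^{-\xi s}ds$, taken over $\bigcup_{k\ge0}[4\pi k+2\theta_j,\,4\pi(k+1)-2\theta_j]$. Thus
$$P(\nu\zeta)=\zeta\Big(\zeta^2+\frac1{4\nu^2}\Big)M(\zeta),$$
where $M$ is the Laplace transform of a positive measure on $[s_\nu,\infty)$ and $s_\nu=2\pi\nu/(\nu+1)$.

Let $\bar s(x)=-M'(x)/M(x)$. This is the mean of the measure after tilting by $e^{-xs}$ and normalizing, so it decreases in $x$. By (6) and (7), $M(x)\to\pi^2/(x\sinh^2\pi x)$. Hence, for $x\ge3$ and large $\nu$,
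$$\bar s(x)\le\ln\frac{M(2)}{M(3)}\le2\pi+0.41\le s_\nu+\tfrac12<7.$$
For $x\ge3$ and $|y|\le1$ it follows that
$$|M(x+iy)|\ge M(x)\big(1-|y|(\bar s(x)-s_\nu)\big)\ge M(x)/2\ge ce^{-7x}.\tag{8}$$

*Contour shift.* Let $n=\lceil\beta'\nu\rceil$. Let $\Pi$ be the open rectangle $|\operatorname{Re}\xi|<1$, $1<\operatorname{Im}\xi<n$, and let $\Omega$ be the strip $0\le\operatorname{Im}\xi\le n$ with $\Pi$ removed.

Since $Q$ has no zeros, (6) gives $|P_0|\ge c$ on the part of the strip where $|\operatorname{Re}\xi|\le3\nu$. By (7), $P_1\to0$ uniformly on the corresponding part of $\Omega$. Together with (8) and the evenness of $P$, this yields
$$|P(\xi)\cosh^8(\xi/\nu)|\ge ce^{|\operatorname{Re}\xi|/\nu}\qquad(\xi\in\Omega).$$
The pointwise limit now follows by dominated convergence.

The function $\rho$ is real and even, so let $v\ge0$. By Cauchy's theorem, the inversion integral equals an integral along $\operatorname{Im}\xi=n$ plus one around $\partial\Pi$. The first is at most $C\nu e^{-nv}$ in modulus. In the second we may replace $1/P$ by $1/P-1/P_0$, because $1/P_0$ is analytic on $\overline\Pi$. By (7), its modulus is then at most
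$$C\nu^4\max_{1\le y\le n}2^{y-\nu}e^{-yv}.$$
The maximum occurs at $y=1$ or $y=n$, which proves (5). ∎

**Definition 4.** A sequence $\phi=\phi_\nu$ of positive probability densities is *regular* if $\int e^v\phi(v)dv$ is bounded and there are a constant $\beta<1$ and numbers $b=b_\nu(v)\in[0,\beta]$ with the following property. For each fixed $A$ and large $\nu$, $\phi$ extends analytically to $|\operatorname{Im}v|\le A/\nu$, and
$$\phi(v+s/\nu)=\phi(v)\big(e^{-bs}+o(1)\big)\tag{9}$$
uniformly in real $v$ and complex $|s|\le A$.

From now on, let $\delta=\nu^52^{-\nu}$.

**Proposition 1.** *Let $\phi$ be regular and $F(x)=\int_{-\infty}^{\ln x}\phi$. For large $\nu$ there is a positive random variable $\Lambda$ such that*
$$\mathbb E\,K(x/\Lambda)\le F(x)+\delta/4\quad(x\ge0),\qquad \mathbb E\Lambda\le\int e^v\phi(v)dv+\delta.$$

*Proof:* Choose $\beta<\beta''<\beta'<1$. The function $\psi(v)=e^{v/2}\phi(v)$ also satisfies (9). Iterating (9) in steps of $1/\nu$ gives
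$$|\psi(v+s/\nu)|\le Ce^{\beta''|s|}\psi(v)\qquad(|\operatorname{Im}s|\le8).\tag{10}$$
Define the real functions
$$\Psi(v)=2^{-8}\sum_{j=0}^8\binom8j\psi\Big(v+\frac{i(2j-8)}\nu\Big),\qquad g(v)=e^{-v/2}(\rho*\Psi)(v).$$
By (5) and (10), $(1+e^v)g(v)$ is integrable. Cauchy's theorem gives $\hat\Psi(\xi)=\cosh^8(\xi/\nu)\hat\psi(\xi)$, so $\kappa*\rho*\Psi=\psi$. Multiplying by $e^{-v/2}$ and integrating up to $\ln x$, we obtain
$$F(x)=\int K(xe^{-v})g(v)\,dv.\tag{11}$$
Since $K(\infty)=\int_0^\infty(1-K)=1$, it follows that $\int g=1$ and $\int e^vg=\int e^v\phi$.

It remains to bound the negative part $g^-$. Split $\rho=\rho_0+\rho_1$ so that the two parts obey the two bounds in (5). Then $\rho_0(s/\nu)/\nu\to\rho_\infty(s)$. By (9),
$$\Psi(v-s/\nu)=\psi(v)\big(e^{bs}\cos^8b+o(1)\big)$$
for bounded $s$. By (5) and (10), the product $\nu^{-1}\rho_0(s/\nu)\Psi(v-s/\nu)/\psi(v)$ is dominated by $Ce^{-(\beta'-\beta'')|s|}$. Therefore, uniformly in $v$,
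$$\frac{(\rho_0*\Psi)(v)}{\psi(v)}=\cos^8b\int\rho_\infty(s)e^{bs}ds+o(1)=\frac1{Q(ib)}+o(1).$$
Here $1/Q(ib)=(\sin(\pi b)/(\pi b))^2$ is bounded away from zero on $[0,\beta]$. Thus $\rho_0*\Psi>0$ for large $\nu$, and
$$\int(1+e^v)g^-dv\le\int2\cosh(v/2)\,(|\rho_1|*|\Psi|)\,dv\le C\nu^42^{-\nu}\le\delta/4.$$
Let $\ln\Lambda$ have density $g^+/\int g^+$. As $\int g^+\ge1$, both claims follow from (11) and $\int e^vg=\int e^v\phi$. ∎

## V. Coupled System and Gap to Capacity

**Theorem 1.** *Consider SC-PCCs of rate $R$ with random-tap encoders. For all $\nu\ge1$ and $m\ge0$,*
$$G(\nu,m)\ge\frac{R(1-R)}{4(\nu+2)^2}\Big(\frac{m+2}{2m+2}\Big)^\nu.\tag{12}$$
*As $\nu\to\infty$, we have $G(\nu,0)=\Theta(\nu^{-2})$, and for every fixed $m\ge1$,*
$$G(\nu,m)=\Big(\frac{m+2}{2m+2}\Big)^{\nu+o(\nu)}.$$

**Theorem 2.** *Let $\Gamma>1$ solve $1-R+R\Gamma=\Gamma^{2R/(1+R)}$. For every $m$, every SC-PCC ensemble of rate $R$ with identical encoders of memory $\nu\ge1$ has gap at least $c\,\nu^{-5/2}\Gamma^{-\nu}$, where $c$ depends only on $R$. We have $\Gamma=4$ for $R=1/3$, and $\Gamma<5$ for every $R$.*

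Subsections A–D prove Theorem 1, and Subsection E proves Theorem 2.

### A. Necessary Conditions for Decoding

**Lemma 4.** *For any encoder, if $\varepsilon$ is decodable, then (a) $\int_0^1f\le1/2$, and (b) $f(z)<z/z_m$ for $0<z\le z_m$.*

*Proof:* (a) We use the coupled potential of [5],
$$U(x)=\tfrac12\|x\|^2-\sum_{t=1}^{L+m}\int_0^{a_t}f,\qquad a_t=\frac1{m+1}\sum_{j=0}^mx_{t-j}.$$
The subtracted term is convex in $x$, and $x^{(i+1)}$ is a subgradient of it at $x^{(i)}$. Hence
$$U(x^{(i+1)})\le U(x^{(i)})-\tfrac12\|x^{(i+1)}-x^{(i)}\|^2.$$
It follows that $0=U(0)\le U(x^{(0)})\le L/2-(L-m)\int_0^1f$. Let $L\to\infty$.

(b) Suppose that $f(z)\ge z/z_m$, and take $L>3m$. For each $t$ in the interval $m<t\le L$, the weights $w_j$ with $t+j$ in the same interval sum to at least $z_m$. By (2) and induction, $y_t^{(i)}\ge z/z_m$ on this interval for all $i$. Decoding therefore fails. ∎

Now take a random-tap encoder and a decodable $\varepsilon$, and put $\Delta=\mathbb E\Lambda-\frac12$. By Lemma 2(a), $\mathbb E\Lambda=\int_0^\infty(1-f)$, and $x^\nu\int_x^\infty(1-f)$ is nondecreasing. With $x=z_m\nu/(\nu+2)$, Lemma 4 gives
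$$\Delta\ge\int_1^\infty(1-f)\ge x^\nu\int_x^{z_m}\Big(1-\frac z{z_m}\Big)dz=\frac{2z_mx^\nu}{(\nu+2)^2}\ge\frac{z_m^\nu}{e^2(\nu+2)^2}.$$
By (3), $1-R-\varepsilon=2R(1-R)\Delta/(1+2R\Delta)$, which increases with $\Delta$. The lower bound on $\Delta$ is less than $0.02$, and substituting it proves (12).

**Example 1.** Suppose that the parity density is constant, so that $\Lambda$ is a number. Lemma 2 gives $(r-1)(1-K(r))\le1-T(1)\le16/\nu$ for $r>1$. Lemma 4(b) then forces $\Lambda\ge z_m-o(1)$, and the gap is at least $R(1-R)/(m+1+R)-o(1)$. For $R=1/3$ and $m=1$ this bound tends to $2/21$. The profile is therefore essential in Theorem 1.

### B. A Sufficient Condition for Decoding

**Lemma 5.** *Let $\nu$ be large and $\Delta\ge0$. Let $Y$ be a continuous distribution function, and let $\Lambda>0$ satisfy $\mathbb E\Lambda\le\frac12+\Delta$ and*
$$\mathbb E\,K\big((WY)(t)/\Lambda\big)\le Y(t)+\delta/4\qquad(t\in\mathbb R).\tag{13}$$
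*Then $G(\nu,m)\le\Delta+9\delta$.*

*Proof:* Round $\Lambda+8\delta$ up to a multiple of $\delta$, and cap it at a value that it exceeds with probability at most $\delta/4$. The result $\Lambda'\ge8\delta$ takes finitely many values, so it defines a profile and an $\varepsilon$ with $f(x)=\mathbb EK(x/\Lambda')$. By (3), $1-R-\varepsilon\le\Delta+9\delta$. We show that $\varepsilon$ is decodable.

Since $(z+2\delta)/(\Lambda+8\delta)\le\max\{z/\Lambda,1/4\}$, condition (13) and Lemma 2(c) give
$$f\big((WY)(t)+2\delta\big)\le Y(t)+\delta/2+K(1/4)\le Y(t)+\delta.\tag{14}$$
Lemma 2(c) also gives $f(x)\le K(x/(8\delta))\le x/2$ for $x\le2\delta$.

The iterates $y^{(i)}$ decrease to a finitely supported limit $y\le f(Wy)$. For large $s$ we have $y_t\le Y(t+s)+2\delta$ for all $t$. Whenever this bound holds, (14) improves it to $y_t\le Y(t+s)+\delta$. As $Y$ is uniformly continuous, the original bound then holds with $s$ reduced by a fixed amount. Letting $s\to-\infty$ gives $y\le2\delta$. Hence $\max y\le f(\max y)\le\frac12\max y$, so $y=0$. ∎

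### C. Uncoupled Codes

Let $m=0$, and let $\Lambda$ be uniform on $(0,1)$. Put $d(r)=\min\{r,1\}-T(r)=r^{1/2}D(\ln r)\ge0$, so that $K=\mathbf 1_{r>1}+d'$. For $0<x\le1$, integration by parts gives
$$\mathbb EK(x/\Lambda)=x\int_x^\infty\frac{K(r)}{r^2}dr\le x+2x\int_x^\infty\frac{d(r)}{r^3}dr.$$
By Lemma 2(d), the interval $[1/2,2]$ contributes $O(\nu^{-2})$ to the last integral. Outside this interval, $d(r)\le C\nu2^{-\nu}r$ by Lemma 2(c). Thus $\mathbb EK(x/\Lambda)\le ax+\delta/4$ with $a=1+C\nu^{-2}$.

The variable $a\Lambda$ therefore satisfies (13) for any $Y$. Lemma 5 gives $G(\nu,0)=O(\nu^{-2})$, which matches (12).

### D. Coupled Codes

Let $m\ge1$. For any continuous distribution function $Y$, the symmetry $w_j=w_{-j}$ implies
$$\int(WY)\,dY=\tfrac12.\tag{15}$$
Indeed, for independent $S,S'$ with distribution $Y$, we have $\int Y(t+j)dY(t)=\Pr(S'-S\le j)$, and the terms for $j$ and $-j$ sum to one.

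An ideal transfer function with $F(WY)=Y$ thus loses no rate, and it makes every translate of the front $Y$ stationary. We choose a front that is almost as steep as regularity permits. We then modify $F$ near and above $x=1$ so that Proposition 1 applies.

*1) The limiting front.* Fix $\eta>0$. Let $Y_0(t)=\min\{e^{\gamma t},1\}$ and $\ell=(\ln WY_0)'$. The function $\ell$ is positive and continuous on $(0,m)\setminus\mathbb Z$. Since $(WY_0)(0)\le z_m+e^{-\gamma}$ and $(WY_0)(m)=1$,
$$\int_0^m\ell\ge-\ln(z_m+e^{-\gamma}).$$
We can therefore fix a large $\gamma$, numbers $\beta<1$ and $t_1<m$, and a continuous function $h\ge0$ on $\mathbb R$ such that:

- $h$ is positive exactly on $(0,t_1)\setminus\mathbb Z$, and $h\le\beta\ell$ there;
- $\alpha:=\int h\ge\ln(1/z_m)-\eta$.

*2) The analytic front.* Let $I'$ be the convolution of $h$ with the centered Gaussian density of standard deviation $\nu^{-1/4}$, and let $I(-\infty)=0$. Then $I$ is entire and increases from $0$ to $\alpha$ on $\mathbb R$. Put
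$$\chi(t)=\frac{e^{-\nu I(t)}}{1+e^{3\gamma t}/\nu},\qquad\chi^*(t)=e^{-\nu(\alpha-I(t))}.$$
By the Gaussian tail bound, $\chi\to\mathbf 1_{t<0}$ uniformly outside any neighborhood of $0$. Likewise, $\chi^*\to\mathbf 1_{t>t_1}$ uniformly outside any neighborhood of $t_1$. Define
$$Y(t)=c_\nu\gamma\int_{-\infty}^te^{\gamma s}\chi(s)\,ds,\qquad X(t)=(WY)(t)+\int_{-\infty}^te^{\gamma s}\chi^*(s)\,ds,$$
where $c_\nu$ makes $Y(\infty)=1$. We have $\int_1^\infty e^{\gamma s}\chi\,ds\le C\nu e^{-\nu I(1)}\to0$. Hence $c_\nu\to1$, and $Y\to Y_0$ uniformly.

Write $X'(t)=e^{\gamma t}B(t)$, where
$$B(t)=c_\nu\gamma\sum_jw_je^{\gamma j}\chi(t+j)+\chi^*(t).$$
For $t\le(t_1+m)/2$ we have $\chi(t-m)\to1$, and for larger $t$ we have $\chi^*(t)\to1$, both uniformly. Thus $c\le B\le C$. It follows that $V=\ln X$ is a bijection of $\mathbb R$ with $c\le V'\le C$.

Define the density $\phi$ by $\phi(V(t))=Y'(t)/V'(t)$. The corresponding function $F$ satisfies $F(X(t))=Y(t)$.

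*3) The rate.* Since $\chi^*$ is increasing, (15) gives
$$\int e^v\phi\,dv=\int X\,dY\le\frac12+c_\nu\int e^{2\gamma t}\chi\chi^*dt\le\frac12+C\nu e^{-\alpha\nu}.\tag{16}$$

*4) Regularity.* The following estimates are uniform in real $t$ and bounded complex $s$. The function $h$ is uniformly continuous, and a shift by $s/\nu$ changes the Gaussian by $o(1)$ in $L^1$. Hence $I'(t+s/\nu)=h(t)+o(1)$, and
$$\chi(t+s/\nu)=\chi(t)\big(e^{-h(t)s}+o(1)\big),\qquad\chi^*(t+s/\nu)=\chi^*(t)\big(e^{h(t)s}+o(1)\big).\tag{17}$$
As $h$ is continuous and vanishes outside $(0,t_1)$, both $h\chi$ and $h\chi^*$ tend to zero uniformly. Therefore $B(t+s/\nu)=B(t)+o(1)$. The shift thus changes $X'$ and $X$ by factors $1+o(1)$, and
$$V'(t+s/\nu)=V'(t)+o(1).$$

For fixed $A$ and large $\nu$ we have $\operatorname{Re}V'>0$ on the convex strip $|\operatorname{Im}t|\le A/\nu$, so $V$ is injective there. Since $A$ is arbitrary, Rouché's theorem shows that $V^{-1}$ extends analytically to every such strip, with
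$$V^{-1}\big(V(t)+s/\nu\big)=t+\frac{s/V'(t)+o(1)}\nu.$$
Together with (17), this proves (9) at $v=V(t)$ with $b=h(t)/V'(t)$.

On compact subsets of $(0,t_1)\setminus\mathbb Z$ we have $V'\to\ell$ uniformly. Outside a suitable such set, $h$ is arbitrarily small while $V'\ge c$. Hence $b\le\beta+o(1)$ uniformly, and we may replace $b$ by $\min\{b,\beta\}$. With (16), this shows that $\phi$ is regular.

*5) The gap.* Take $\Lambda$ from Proposition 1. Since $WY\le X$, we have $F(WY)\le Y$, so (13) holds. Lemma 5 and (16) give
$$G(\nu,m)\le C\nu\,(z_me^\eta)^\nu+10\nu^52^{-\nu}.$$
As $z_m>1/2$ and $\eta$ is arbitrary, this completes the proof of Theorem 1. ∎

### E. Arbitrary Component Encoders

Let $\varepsilon$ be decodable. Call a received parity bit of a trellis *redundant* if it is determined by the received information bits and the earlier received parity bits. If $\mathcal N$ is the expected number of redundant bits, then
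$$H_N(\varepsilon)=N\varepsilon-N\bar\lambda(1-\varepsilon)+\mathcal N+o(N).$$
By Lemma 4(a), $H_N(\varepsilon)/N\to\varepsilon\int_0^1f\le\varepsilon/2$. Therefore
$$1-R-\varepsilon\ge2R\limsup_{N\to\infty}\mathcal N/N.\tag{18}$$
In particular, each bit is received with probability at least $R$.

Cut the code bits of the trellis, in their order of production, into windows of $n$ bits. The fraction of information bits tends to $a=2R/(1+R)\in(R,1)$. By Markov's inequality, asymptotically at least a fraction $1/(n+1)$ of the windows contain at most $an+1$ information bits.

The bits of such a window are linear functions of its information bits and of $\nu+1$ further bits, namely the state and the input of its first section. If more than $an+\nu+2$ of them are received, they are linearly dependent, and the window contains a redundant bit. Thus
$$\liminf_{N\to\infty}\frac{\mathcal N}N\ge\frac{\Pr\big(\mathrm{Bin}(n,R)>an+\nu+2\big)}{n(n+1)}.$$

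The strictly convex function $\ln(1-R+Re^s)-as$ has the two roots $0$ and $\ln\Gamma$. Its slope at $\ln\Gamma$ is $a'-a>0$, where $a'=R\Gamma/(1-R+R\Gamma)$. The binary relative entropy of $a'$ with respect to $R$ equals $(a'-a)\ln\Gamma$. Take $n=\lceil(\nu+2)/(a'-a)\rceil$. By Stirling's formula, the probability above is at least
$$\Pr\big(\mathrm{Bin}(n,R)=\lfloor a'n\rfloor+1\big)\ge c\,\nu^{-1/2}\Gamma^{-\nu}.$$
With (18), this proves the bound on the gap.

Substitution shows that $\Gamma=4$ for $R=1/3$. Finally, $\Gamma<5$ is equivalent to $\ln(1+4R)-\frac{2R}{1+R}\ln5>0$. This expression vanishes at $R=0$ and $R=1$. Its derivative has the sign of the quadratic $4(1+R)^2-2(1+4R)\ln5$, which is positive at $0$ and negative at $1$. The expression thus first increases and then decreases, so it is positive on $(0,1)$. This proves Theorem 2. ∎

## VI. Conclusions

We determined the best gap to capacity of SC-PCCs with random-tap encoders on the BEC, up to a constant factor for $m=0$ and up to a subexponential factor for every fixed $m\ge1$. Within this family, a small gap $G$ requires $2^{\Theta(G^{-1/2})}$ states without coupling, whereas $G^{-2.41}$ states suffice with coupling memory one. For arbitrary identical systematic binary linear encoders, a power of $1/G$ is necessary for every $m$. The construction is asymptotic in $\nu$, and we have not evaluated it for small encoders. The exact exponent over all encoders remains open.
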